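# Minimizing SONET ADMs in rings: a short proof of the ratio 47/34

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the ADM minimization problem, traffic streams on a ring must be assigned wavelengths so that few add-drop multiplexers (ADMs) are used. For the *arc version*, in which the routes are given, Epstein, Levin and Menahem obtained the approximation ratio $\frac{47}{34}+\varepsilon$ by combining five algorithms. We give a short, self-contained proof which needs two algorithms and yields $\frac{47}{34}$, with no $\varepsilon$. For the *chord version*, in which the routes are chosen by the algorithm, we shorten their proof of the ratio $\frac75+\varepsilon$ and again remove the $\varepsilon$.

## 1 Introduction

In a SONET/WDM ring, a traffic stream occupies one wavelength along its route and needs an ADM for that wavelength at both ends. Two streams with the same wavelength may not use a common link, but they can share an ADM at a common endpoint. The number of ADMs therefore depends on the wavelength assignment. We consider two versions of the problem of minimizing this number.

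**The arc version.** The ring has vertices $0,1,\ldots,n-1$ in clockwise order, with a link between consecutive vertices. The input is a multiset $E$ of $m$ arcs. An arc $(u,v)$, where $u\ne v$, uses the links on the clockwise route from $u$ to $v$. A solution partitions $E$ into classes so that no two arcs of a class use the same link. Each class pays for its number of distinct endpoints, and the total is to be minimized.

This problem is NP-hard [8]. Călinescu and Wan [1] achieved the ratio $\frac32$ with an algorithm called PIM. It was improved to $\frac{10}{7}+\varepsilon$ by Shalom and Zaks [10], who used the local search of Hurkens and Schrijver [7], and to $\frac{98}{69}$ by Epstein and Levin [3]. Epstein, Levin and Menahem [4] combined these approaches to obtain $\frac{47}{34}+\varepsilon$. We know of no later improvement and of no other proof of this bound.

**The chord version.** Here $E$ consists of $m$ chords, that is, unordered pairs of distinct vertices. A solution first routes each chord as one of its two possible arcs, and then partitions the arcs as above. The successive ratios for this problem are $\frac32$ [1], $\frac{10}{7}$ [2] and $\frac75+\varepsilon$ [4].

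**Our results.** In Section 2 we prove that the arc version has a deterministic polynomial-time $\frac{47}{34}$-approximation algorithm. This gives the main result of [4] without the $\varepsilon$.

The proof in [4] runs PIM and four further algorithms, each of which guesses a parameter of the optimum and relies on the theorem of [7]. Its analysis concatenates the paths of an optimal solution into *mega-chains*, and classifies these by their number of arcs and by length thresholds such as $\frac{31n}{18}$ and $\frac{11n}{6}$. We keep PIM and replace the other four algorithms by one, which cuts the ring at a fixed link. Two observations make this possible. First, one flow computation deals with all the arcs that the optimum leaves unjoined, so no guessing, mega-chains or length thresholds are needed. Second, a direct count shows that one cycle packing does well enough against cycles of at most four arcs and cycles of five or six arcs simultaneously. The only results used without proof are that maximum matchings and integral minimum-cost circulations can be found in polynomial time [9].

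In Section 3 we obtain the ratio $\frac75$ for the chord version. That section follows the argument of [4] closely, with two changes.

## 2 Algorithms for the arc version

### 2.1 Preliminaries

A directed path of arcs which uses no link twice is a *chain* if it is open and a *cycle* if it is closed. A class of a solution is either a cycle or a union of chains with no common endpoints. We may therefore regard a solution as a partition of $E$ into cycles and chains, called its *components*. Its cost is $m$ plus the number of chains.

Fix an optimal solution OPT. Let $CY_i$ and $CH_i$ be the numbers of its cycles and chains with $i$ arcs, and put $CY=\sum_i CY_i$ and $CH=\sum_i CH_i$. The optimal cost is $m+CH$.

An arc $(u,v)$ is *crossing* if it uses the link from $n-1$ to $0$, or equivalently if $u>v$. Let $R$ be the set of crossing arcs. A cycle has exactly one crossing arc, and a chain has at most one.

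The *deficiency* of a set $D$ of arcs is
$$\operatorname{def}(D)=\sum_v \max\{0,\ \operatorname{out}_D(v)-\operatorname{in}_D(v)\},$$
where $\operatorname{out}_D(v)$ and $\operatorname{in}_D(v)$ count the arcs of $D$ that start and end at $v$. Three properties follow from the definition:

- Deleting a cycle does not change the deficiency.
- Deleting an arc increases it by at most one.
- A disjoint union of cycles and $k$ chains has deficiency at most $k$.

Without crossing arcs the problem is easy, as shown by Gerstel, Lin and Sasaki [5].

**Lemma 1** *A set $D$ of non-crossing arcs can be partitioned into $\operatorname{def}(D)$ chains in polynomial time.*

**Proof.** At every vertex, join as many disjoint pairs of an entering arc and a leaving arc as possible. The vertex numbers increase along each resulting path, so these paths are chains. Exactly $\max\{0,\operatorname{out}_D(v)-\operatorname{in}_D(v)\}$ of them start at $v$. ■

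#### 2.1.1 Algorithm PIM

We use the algorithm of [1] with just one round of matching.

1. Remove two-arc cycles as long as possible, and then arbitrary cycles as long as possible. Output the removed cycles.
2. Call two remaining arcs adjacent if together they form a chain, and find a maximum matching. Output each matched pair and each unmatched arc as a chain.

A cycle consists of a crossing arc $(u,v)$ and a path of non-crossing arcs from $v$ to $u$, so step 1 needs only graph searches. The following bound is Theorem 1 of [4], which builds on [1, 3]. We include a proof.

**Lemma 2** *The number $K_1$ of chains returned by* PIM *satisfies*
$$K_1\le \sum_{i\ge3}\lfloor i/2\rfloor\, CY_i+\sum_{i\ge1}\lceil i/2\rceil\, CH_i .$$

**Proof.** On each pair of vertices, step 1 removes at least as many two-arc cycles as OPT has. After permuting parallel arcs in OPT, we may assume that all its two-arc cycles are removed. Each cycle of OPT with $i\ge3$ arcs contains a removed arc, and its other $i-1$ arcs form a chain.

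Cut these chains, and the chains of OPT, into consecutive pairs of arcs, with at most one single arc left over from each. The number of pieces is the claimed bound. Dropping the removed arcs from the pieces gives a partition of the remaining arcs into at most that many chains of one or two arcs. Step 2 finds a smallest partition of this kind. ■

### 2.2 The new algorithm

Our second algorithm, CUT, packs cycles, makes each remaining crossing arc a chain by itself, and applies Lemma 1 to the rest. Treating the arcs through one link separately goes back to [5], and packing cycles by local search was used in [10, 4]. Before packing, CUT sets aside some crossing arcs. This step is modelled on the removal of one-arc mega-chains by $b$-matching in [3, 4], but it optimizes over all sets of crossing arcs.

**Notation.** A cycle is *short* if it has at most four arcs, and *medium* if it has five or six. Two cycles *meet* if they share an arc. A *packing* is a family of cycles no two of which meet.

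**Statement of the algorithm.**

1. Find a set $Q\subseteq R$ minimizing $\operatorname{def}(E\setminus Q)$, and let $F=E\setminus Q$.
2. Build a packing $\mathcal A$ of short cycles in $F$. Start with $\mathcal A=\emptyset$. As long as, for some $j\in\{0,1,2,3\}$, replacing $j$ members by $j+1$ short cycles of $F$ gives a packing, make this replacement.
3. Greedily extend $\mathcal A$ by a maximal family $\mathcal G$ of medium cycles of $F$ such that $\mathcal A\cup\mathcal G$ is a packing.
4. Output the cycles of $\mathcal A\cup\mathcal G$. Output every other crossing arc, including those of $Q$, as a one-arc chain. Partition the remaining arcs by Lemma 1.

Step 1 is a minimum-cost circulation problem. Require flow $1$ on each non-crossing arc and flow in $[0,1]$ on each crossing arc, all at cost zero. Add a vertex $z$ and, for each $v$, uncapacitated arcs $(z,v)$ of cost one and $(v,z)$ of cost zero. Among the integral circulations in which the arcs of $E$ carrying flow are exactly those of $F$, the cheapest costs $\operatorname{def}(F)$.

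Step 2 makes at most $m$ replacements, and steps 2 and 3 only search through sets of a bounded number of arcs. Hence CUT runs in polynomial time.

**Analysis of the packing.** Let $p=|\mathcal A|+|\mathcal G|$. The next proof uses the degree counting familiar from local search for set packing [7, 6]. It also charges the medium cycles, to the arcs which that count leaves unused.

**Lemma 3** *If $F$ contains a packing $\mathcal B$ of $s$ short cycles and $\ell$ medium cycles, then $8s+3\ell\le18p$.*

**Proof.** Since step 2 has stopped,

$(*)$ for $t\le4$, any $t$ short cycles of $\mathcal B$ together meet at least $t$ members of $\mathcal A$.

Define the *degree* of a short cycle of $\mathcal B$ as the number of members of $\mathcal A$ that it meets. By $(*)$, it is positive. Let $s_1,s_2,s_3$ count the short cycles of degree one, two, and at least three. Each medium cycle of $\mathcal B$ meets a member of $\mathcal A\cup\mathcal G$, by step 3. The cycles of $\mathcal B$ are arc-disjoint, so counting the arcs of $\mathcal A\cup\mathcal G$ gives
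$$s_1+2s_2+3s_3+\ell\le4|\mathcal A|+6|\mathcal G|. \tag{1}$$

Let each cycle of degree one *mark* the member of $\mathcal A$ that it meets. Call a cycle of degree two *mixed* if it meets one marked and one unmarked member. We use $(*)$ three times.

- No member is marked twice, or two cycles would together meet only one member. Thus $|\mathcal A|-s_1$ members are unmarked.
- No cycle of degree two meets two marked members. Otherwise it and the two marking cycles would be three cycles meeting only two members.
- No unmarked member meets two mixed cycles. Otherwise these two, with the one or two cycles that mark their marked members, would be three cycles meeting only two members, or four meeting only three.

Now let each cycle of degree two divide two tokens equally among the unmarked members that it meets. An unmarked member meets at most four such cycles. At most one of them is mixed, so the member receives at most five tokens. Hence $2s_2\le5(|\mathcal A|-s_1)$, that is,
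$$5s_1+2s_2\le5|\mathcal A|. \tag{2}$$
Adding (2) to three times (1) yields $8s_1+8s_2+9s_3+3\ell\le17|\mathcal A|+18|\mathcal G|\le 18p$. ■

**Analysis of CUT.**

**Lemma 4** *The number $K_2$ of chains returned by* CUT *satisfies*
$$K_2\le 2CY+3CH-CH_1-\tfrac89(CY_2+CY_3+CY_4)-\tfrac13(CY_5+CY_6).$$

**Proof.** Each packed cycle has one crossing arc, so step 4 turns $|R|-p$ crossing arcs into chains. The set to which Lemma 1 is applied arises from $F$ by deleting $p$ cycles and then $|R|-|Q|-p$ crossing arcs. Its deficiency is therefore at most $\operatorname{def}(F)+|R|-|Q|-p$, and
$$K_2\le\bigl(\operatorname{def}(F)+2|R|\bigr)-\bigl(|Q|+2p\bigr). \tag{3}$$

To bound the first term, let $Q^*$ be the set of crossing arcs that are one-arc chains of OPT. Step 1 gives $\operatorname{def}(F)\le\operatorname{def}(E\setminus Q^*)\le CH-|Q^*|$. Each component of OPT has at most one crossing arc, so $|R|\le CY+(CH-CH_1)+|Q^*|$. As $|Q^*|\le CH_1$, we get
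$$\operatorname{def}(F)+2|R|\le2CY+3CH-CH_1 .$$

For the second term, apply Lemma 3 to the short and medium cycles of OPT that lie in $F$, obtaining $2p\ge\frac89s+\frac13\ell$. At most $|Q|$ cycles of OPT do not lie in $F$, and both coefficients are below one. Hence
$$|Q|+2p\ge\tfrac89(CY_2+CY_3+CY_4)+\tfrac13(CY_5+CY_6).$$
Substituting the last two bounds into (3) proves the lemma. ■

**Combining the two algorithms.** As in [4], we bound the best output by a weighted average, one component of OPT at a time.

**Theorem 5** *Returning the cheaper of the solutions of* PIM *and* CUT *is a polynomial-time $\frac{47}{34}$-approximation algorithm for the arc version.*

**Proof.** The bounds of Lemmas 2 and 4 are sums over the components of OPT. Table 1 lists the contributions $k_1$ and $k_2$ of a component to these two bounds. In each row, $16k_1+18k_2$ is at most the last entry, which is the contribution of the component to $13m+47CH$. Summing gives $16K_1+18K_2\le13m+47CH$. The cost of the output is therefore
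$$m+\min\{K_1,K_2\}\le m+\frac{13m+47CH}{34}=\frac{47}{34}(m+CH).\qquad■$$

| Component of OPT | $k_1$ (PIM) | $k_2$ (CUT) | $16k_1+18k_2$ | Share of $13m+47CH$ |
|---|---|---|---|---|
| Cycle, 2 arcs | 0 | 10/9 | 20 | 26 |
| Cycle, 3 arcs | 1 | 10/9 | 36 | 39 |
| Cycle, 4 arcs | 2 | 10/9 | 52 | 52 |
| Cycle, 5 arcs | 2 | 5/3 | 62 | 65 |
| Cycle, 6 arcs | 3 | 5/3 | 78 | 78 |
| Cycle, 7 arcs | 3 | 2 | 84 | 91 |
| Cycle, $i\ge8$ arcs | $\le i/2$ | 2 | $\le 8i+36$ | $13i$ |
| Chain, 1 arc | 1 | 2 | 52 | 60 |
| Chain, 2 arcs | 1 | 3 | 70 | 73 |
| Chain, $i\ge3$ arcs | $\le (i+1)/2$ | 3 | $\le 8i+62$ | $13i+47$ |

Table 1: Chains charged to each component of OPT.

## 3 The chord version

A set of chords is now called a chain or a cycle if it can be routed as one, and the rest of the notation is unchanged. We may treat each connected component of the multigraph of chords separately, so we assume that this graph is connected.

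The two algorithms below, their weights and the count of connected components come from [4], which builds on [2]. We make two changes. In place of a case analysis on a depth-first search tree, we use Euler's theorem: the edges of a connected multigraph with $2k$ vertices of odd degree can be partitioned into at most $\max\{1,k\}$ trails in polynomial time. In place of solving small instances exhaustively, we try setting aside one short cycle.

**Theorem 6** *The chord version has a polynomial-time $\frac75$-approximation algorithm.*

**Proof.** We construct two solutions, with $K_1$ and $K_2$ chains, and return the cheaper one. It suffices to show that $5\min\{K_1,K_2\}\le2m+7CH$.

For the first solution, remove and output cycles until none is left. A cycle is a chord together with an increasing path of other chords between its ends, so it can be found by graph search. Suppose that $x$ chords are removed and that the remaining graph has $d$ connected components. Every cycle of OPT loses a chord. Deleting just one lost chord from each of these disjoint cycles keeps the graph connected, and each further deletion adds at most one connected component. Thus $d\le1+x-CY$.

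Removing cycles preserves the parity of the degrees, so at most $2CH$ vertices have odd degree. By Euler's theorem, the remaining chords split into at most $CH+d$ trails. Cut each trail into consecutive pairs and at most one single chord. A pair $\{u,v\},\{v,w\}$ has $u\ne w$, since no cycle remains. It is a chain, because either $u,v,w$ or $w,v,u$ is in clockwise order. Hence
$$K_1\le\tfrac12(m-x+CH+d)\le\tfrac12(m-CY+CH+1).$$

For the second solution, route every chord as a non-crossing arc and apply Lemma 1. The routing of OPT has deficiency at most $CH$. Our routing arises from it by reversing at most $CY+CH$ arcs, and each reversal increases the deficiency by at most two. We also repeat this construction after setting aside one short cycle for the output, in every possible way, and keep the best result. Then
$$K_2\le2CY+3CH,$$
and this bound drops by two if OPT has a short cycle.

Together the bounds give $4K_1+K_2\le2m+5CH+2$. This suffices if $CH\ge1$. If OPT has a short cycle, the term $2$ disappears and we are again done. In the remaining case OPT consists only of cycles with at least five chords, and $5K_2\le10CY\le2m$. ■

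## 4 Conclusion

The ratio $\frac{47}{34}$ for the arc version follows from one matching, one circulation and a local search which inserts at most four cycles at a time. The running time is a fixed polynomial, although of high degree. In Table 1, equality holds only for cycles of four or six arcs and for chains of three arcs. A better bound on these three types of components, with no loss on the others, would improve the ratio.
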